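# A fourth-root sparsity barrier for the debiased Cox Lasso with Gaussian covariates and effects of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many effects the confidence intervals of Yu, Bradic and Samworth (2018) can accommodate in their basic simulation design: independent Gaussian covariates, independent censoring and $d$ non-zero coefficients of a common, fixed size. We let $d\to\infty$ with $d\log(np)=o(n^{1/2})$. The Lasso penalty is a large multiple of $\{\log(np)/n\}^{1/2}$, and the CLIME tolerance is at least such a multiple. With the tolerance prescribed in their theorem, their sparsity condition (A4)(c) is necessary and sufficient for nominal limiting coverage of a signal variable. Neither a tuning in this range that serves two effect sizes nor the true inverse information gets beyond $d^2\log(np)=o(n^{1/2})$. Noise variables are covered correctly whenever the tolerance tends to zero. Refitting one scalar restores coverage throughout $d\log(np)=o(n^{1/2})$. When $d\log p/n^{1/2}\to\infty$, $p\ge n^{1+c}$ and there is no censoring, no method gives uniformly valid intervals of the same length for a signal variable.

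## 1 Introduction

In the model of Cox (1972), a survival time $\tilde T$ with time-independent covariate vector $Z\in\mathbb R^p$ has conditional hazard
$$\lambda_0(t)\exp(\beta^{o\top}Z),\tag{1}$$
where $\lambda_0$ and $\beta^o$ are unknown. Suppose that $\beta^o$ has $d$ non-zero entries and that $p$ may exceed the sample size $n$. Yu, Bradic and Samworth (2018), henceforth YBS, obtain confidence intervals by debiasing the Lasso with a CLIME estimator (Cai, Liu and Luo, 2011) of the inverse information matrix $\Sigma^{-1}$. Their key condition, (A4)(c), is much stronger than the requirement $d\log p=o(n^{1/2})$ familiar from linear models (Zhang and Zhang, 2014; van de Geer et al., 2014). Their simulations also show an asymmetry that is absent from their theorem. With six unit coefficients, $n=1000$ and $p=300$, nominal 95% intervals cover the noise coefficients about 98% of the time and the signal coefficients less than half of the time.

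We show that the strong condition and the asymmetry have a common source. For every time-independent design, $\beta^{o\top}\Sigma\beta^o\le\pi^2/6$. The information about the overall scale of $\beta^o$ therefore stays bounded as effects accumulate, while the penalty on that scale grows. For independent Gaussian covariates and equal effects, we solve the CLIME programme exactly and compute the bias that survives the correction. It is quadratic in $d$ and affects only the signal variables. Under the tuning prescribed by YBS, it is negligible precisely when (A4)(c) holds. Even with $\Sigma^{-1}$ known, the method fails at sparsity $n^{1/4}/\log^{1/2}(np)$.

We then ask what other methods can achieve for Gaussian designs. Refitting the scale of the Lasso extends the range to $d\log(np)=o(n^{1/2})$. A lower bound, for uncensored data with $p\ge n^{1+c}$, shows that every valid interval must be longer beyond this range. For a unit coefficient, the variance factor must rise from $1+6/\pi^2\approx1.61$ to at least $1+6/(\pi^2-6)\approx2.55$.

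Earlier analyses of debiased Cox estimators (Fang, Ning and Liu, 2017; Kong et al., 2021; Xia, Nan and Li, 2023) give sufficient conditions under bounded relative risks or an information matrix bounded below. They do not cover our regime, in which the variance of the linear predictor may grow polynomially in $n$. The closest precedents concern linear models. Sun and Zhang (2010, 2012) showed that the penalised likelihood of Städler, Bühlmann and van de Geer (2010) biases the noise level, which is the analogue of our scale. Bellec (2018) bounded the Lasso's error below in terms of the compatibility constant, and Theorem 1(ii) follows the same idea. Our rescaling is the calibration slope of van Houwelingen and le Cessie (1990), computed on the training data. Our final lower bound combines sparse mixtures (Ingster, Tsybakov and Verzelen, 2010; Cai and Guo, 2017) with the attenuation caused by omitted covariates (Struthers and Kalbfleisch, 1986). Unlike the square-root barrier of Cai and Guo for one coefficient, it holds when the covariate distribution is known.

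Section 2 defines the estimators, Section 3 states and proves the results, and Section 4 compares them with the experiments of YBS. Two lemmas on the risk sets are deferred to the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, $e_j$ for a coordinate vector and $\mathbf 1$ for a vector of ones. Let $L:=\log(np)$, $\varepsilon_n:=(L/n)^{1/2}$ and $\zeta_r:=\sum_{i\ge1}i^{-r}$, so that $\zeta_2=\pi^2/6$. The upper $q$-quantile of $\mathcal N(0,1)$ is $z_q$, and "whp" means with probability tending to one. The model may depend on $n$.

## 2 Methodology

We observe $n$ independent copies of $(T,\delta,Z)$, where $T:=\min(\tilde T,U)$ and $\delta:=1_{\{\tilde T\le U\}}$. The censoring time $U$ is conditionally independent of $\tilde T$ given $Z$, and $\mathbb E\|Z\|^2<\infty$. The function $\Lambda_0(t):=\int_0^t\lambda_0$ is finite and increases strictly to infinity. Let $S$ be the support of $\beta^o$, let $d:=|S|$ and let $Y_i(t):=1_{\{T_i\ge t\}}$.

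### 2.1 The debiased Lasso

Sums over $k$ run over the subjects with $\delta_k=1$. Define
$$\ell(\beta):=\frac1n\sum_k\Big\{\beta^\top Z_k-\log\sum_iY_i(T_k)e^{\beta^\top Z_i}\Big\},\qquad w_{ki}(\beta):=\frac{Y_i(T_k)e^{\beta^\top Z_i}}{\sum_lY_l(T_k)e^{\beta^\top Z_l}},$$
$$\hat{\mathcal V}(\beta):=\frac1n\sum_k\Big\{Z_k-\sum_iw_{ki}(\beta)Z_i\Big\}^{\otimes2},\qquad \Sigma:=\mathbb E\big[\delta\{Z-\mathbb E(Z\mid T,\delta)\}^{\otimes2}\big],$$
where $u^{\otimes2}:=uu^\top$. For deterministic $\lambda,\lambda_n>0$, the estimators of YBS are
$$\hat\beta\in\operatorname*{argmin}_\beta\{-\ell(\beta)+\lambda\|\beta\|_1\},\qquad \hat\Theta_j\in\operatorname*{argmin}_\theta\big\{\|\theta\|_1:\|\hat{\mathcal V}(\hat\beta)\theta-e_j\|_\infty\le\lambda_n\big\},$$
and $\hat b_j:=\hat\beta_j+\hat\Theta_j^\top\dot\ell(\hat\beta)$. Their interval of level $1-q$ is
$$\hat b_j\pm z_{q/2}\big(|\hat\Theta_{jj}|/n\big)^{1/2}.\tag{2}$$

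Let $M$ and $r_{\max}$ be the largest $\ell_1$ norm and the largest number of non-zero entries of a column of $\Sigma^{-1}$. For fixed $\delta_0>0$, YBS prescribe $\lambda\asymp\varepsilon_n$ and
$$\lambda_n\asymp M\max\{dL/n^{1/2},\,n^{-(1/3-\delta_0)}\}.\tag{3}$$
Their condition (A4)(c) is
$$L^{1/2}M^2r_{\max}\max\{dL/n^{1/2},\,n^{-(1/3-\delta_0)}\}\to0.\tag{4}$$

### 2.2 A rescaled estimator

Let $\hat t$ maximise $t\mapsto\ell(t\hat\beta)$, and put $\tilde\beta:=\hat t\hat\beta$ and $\hat\rho:=n^{-1}\sum_i\delta_i$. Let $\hat\omega$ estimate $\omega:=\Gamma^{-1}e_j$, where $\Gamma:=\mathrm{Cov}(Z)$. Set
$$\tilde b_j:=\tilde\beta_j+\hat\omega^\top\dot\ell(\tilde\beta)/\hat\rho,\qquad\tilde\nu_j^2:=(\hat\omega_j+\tilde\beta_j^2/\zeta_2)/\hat\rho.$$
Only the precision matrix of the covariates needs to be estimated here.

## 3 Theory

### 3.1 Assumptions and main results

The first result needs no further assumptions on the design or the censoring.

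**Theorem 1.**

(i) *We have $\beta^{o\top}\Sigma\beta^o\le\zeta_2$ and $\mathbb E\{-\beta^{o\top}\ddot\ell(\beta^o)\beta^o\}\le\zeta_2$.*

(ii) *For $\epsilon\in(0,1)$, with probability at least $1-\epsilon-\mathbb P\{\|\dot\ell(\beta^o)\|_\infty>\lambda/2\}$,*
$$\|\hat\beta-\beta^o\|_1\ge\frac{\epsilon}{48}\min\big(\lambda\|\beta^o\|_1^2,\ \|\beta^o\|_1\big).$$

The squared compatibility factor in condition (A4)(a) of YBS is at most $-d\beta^{o\top}\ddot\ell(\beta^o)\beta^o/\|\beta^o\|_1^2$. By (i), that condition forces $\|\beta^o\|_1=O(d^{1/2})$, so it fails whenever $d\to\infty$ with effects bounded away from zero. For such effects, (ii) shows that a penalty dominating the score gives an $\ell_1$ error of order at least $\min(d^2\lambda,d)$, instead of the usual $d\lambda$.

Our exact results use the following assumptions, in which $K\ge1$ is fixed.

**(B1)** $Z\sim\mathcal N_p(0,\Gamma)$, where the eigenvalues of $\Gamma$ lie in $[1/K,K]$. The time $U$ is independent of $(\tilde T,Z)$, and $\mathbb P(\delta=1)\to\rho\in(0,1]$.

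**(B2)** $\|\beta^o\|_\infty\le K$, $\|\beta^o\|\to\infty$ and $dL=o(n^{1/2})$.

**(B3)** $A_0\varepsilon_n\le\lambda=O(\varepsilon_n)$, where $A_0$ is a sufficiently large constant depending only on $K$ and $\rho$.

**(B4)** $\Gamma=I$, and $\beta_j^o=a$ for all $j\in S$, where $a>0$ is fixed.

Assumption (B1) allows a fixed censoring time or no censoring, and (B4) with $a=1$ is the basic simulation design of YBS. Define
$$\nu^2:=\frac{1+a^2/\zeta_2}{\rho},\qquad c_1:=\frac{a^3\zeta_3}{\rho^2\zeta_2^3},\qquad c_2:=\frac{a^2}{\rho\zeta_2}.$$
Below, $G_n$ and $G_n'$ denote sequences converging in distribution to $\mathcal N(0,1)$.

**Theorem 2.** *Assume (B1)–(B4) and $\lambda_n\ge A_0\varepsilon_n$.*

(i) *If $j\in S$ and $d\lambda_n\to0$, then $\hat\Theta_{jj}\overset p\to\nu^2$ and*
$$\hat b_j-\beta_j^o=n^{-1/2}\nu G_n+d^2\lambda(c_1\lambda-c_2\lambda_n)+o_p(d^2\lambda\lambda_n).$$

(ii) *If $j\in S$ and $\liminf d\lambda_n>0$, then the coverage probability of (2) tends to zero.*

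(iii) *If $j\in S$, then $(\Sigma^{-1})_{jj}\to\nu^2$ and*
$$\hat\beta_j+e_j^\top\Sigma^{-1}\dot\ell(\hat\beta)-\beta_j^o=n^{-1/2}\nu G_n'+\{c_1+o_p(1)\}d^2\lambda^2.$$

(iv) *If $j\notin S$ and $\lambda_n\to0$, then the coverage probability of (2) tends to $1-q$.*

Call an interval *valid* if its coverage probability has limit inferior at least $1-q$.

**Corollary 3.** *In the setting of Theorem 2, let $j\in S$.*

(i) *With $\lambda_n$ as in (3), the interval (2) is valid if and only if (4) holds. Its coverage tends to zero if the left side of (4) tends to infinity.*

(ii) *If the same $\lambda$ and $\lambda_n$ make (2) valid for two values of $a$, with $d$ and $\rho$ unchanged, then $d^2L=o(n^{1/2})$. Conversely, this condition makes (2) valid when $\lambda_n=O(\varepsilon_n)$.*

(iii) *With $\Sigma^{-1}$ in place of $\hat\Theta$, the interval is valid if and only if $d^2L=o(n^{1/2})$.*

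Our covariates are unbounded and (A4)(a) fails, so part (i) neither follows from nor contradicts the theorem of YBS. It shows that, in their simulation design, (A4)(c) is exactly the right condition for their tuning, including the logarithmic factors.

The next result allows correlated covariates, and unequal and arbitrarily small non-zero coefficients.

**Theorem 4.** *Assume (B1)–(B3), $\|\omega\|_1\le K$, $\|\hat\omega-\omega\|_1=o_p(L^{-1/2})$ and $\|\hat\omega-\omega\|=O_p(n^{-1/4})$. Then*
$$n^{1/2}(\tilde b_j-\beta_j^o)/\tilde\nu_j\overset d\to\mathcal N(0,1),\qquad\tilde\nu_j^2-(\Sigma^{-1})_{jj}\overset p\to0.$$

If $\omega$ has $r$ non-zero entries, the nodewise Lasso has $\ell_1$ and $\ell_2$ errors $O_p(r\varepsilon_n)$ and $O_p(r^{1/2}\varepsilon_n)$ (van de Geer et al., 2014). It therefore qualifies when $rL=o(n^{1/2})$.

For the lower bound, let $Z\sim\mathcal N_p(0,I)$, suppose there is no censoring, and regard $d$ as an upper bound on the sparsity. Let $\beta^*$ have at most $d/2$ non-zero entries, with $\|\beta^*\|_\infty\le K$ and $\beta_1^*=a>0$ fixed. Let $\mathcal P_n$ consist of the models (1) with a Weibull baseline, at most $d$ non-zero coefficients and $\|\beta^o-\beta^*\|_\infty\le n^{-1/4}$.

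**Theorem 5.** *Suppose that $p\ge n^{1+c}$ for some fixed $c>0$, that $p\ge d\to\infty$ and that $d\log p/n^{1/2}\to\infty$. Let $\mathcal I_n$ be any interval with*
$$\liminf_{n\to\infty}\inf_{P\in\mathcal P_n}P(\beta_1^o\in\mathcal I_n)\ge1-q.$$
*If $\mathcal I_n$ has length at most $2wn^{-1/2}$ whp when $\beta^o=\beta^*$ and $\lambda_0\equiv1$, then*
$$w\ge z_{q/2}\Big(1+\frac{a^2}{\zeta_2-1}\Big)^{1/2}.$$

The corresponding constant in Theorem 4 is the strictly smaller $z_{q/2}(1+a^2/\zeta_2)^{1/2}$. Thus its sparsity range is of optimal order for intervals of that length. We do not claim that the constant in Theorem 5 is attained.

### 3.2 Proof of Theorem 1

Let $\eta_i:=\beta^{o\top}Z_i$ and $\xi_i:=\eta_i+\log\Lambda_0(\tilde T_i)$. Then $\xi_i$ is independent of $Z_i$ and has density $f(x):=\exp(x-e^x)$. With $\gamma$ denoting Euler's constant,
$$\log\mathbb Ee^{-t\xi}=\gamma t+\sum_{r\ge2}\zeta_rt^r/r\qquad(|t|<1).$$
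Hence the first three cumulants of $\xi$ are $-\gamma$, $\zeta_2$ and $-2\zeta_3$.

Write $\langle h\rangle_{k,\beta}:=\sum_iw_{ki}(\beta)h_i$. Here and below, an omitted argument $\beta$ equals $\beta^o$. Put $y_k:=\log\Lambda_0(T_k)$ and $x_{ki}:=\eta_i+y_k$, so that $x_{kk}=\xi_k$. Inside $\langle\cdot\rangle_{k,\beta}$, the symbol $x$ stands for $(x_{ki})_i$.

The process $M_i(t):=\delta_i1_{\{T_i\le t\}}-\int_0^tY_ie^{\eta_i}d\Lambda_0$ is a martingale. Therefore, for non-negative predictable processes $h_i$,
$$\mathbb E\sum_kh_k(T_k)=\mathbb E\int\sum_ih_iY_ie^{\eta_i}\,d\Lambda_0=\mathbb E\sum_k\langle h(T_k)\rangle_k.\tag{5}$$
For predictable $h_i$ of either sign, the martingale isometry gives
$$\mathbb E\Big[\sum_k\{h_k(T_k)-\langle h(T_k)\rangle_k\}\Big]^2\le\mathbb E\sum_kh_k(T_k)^2.\tag{6}$$
A special case of (5) is that, for every function $h\ge0$,
$$\mathbb E\,\frac1n\sum_k\langle h(x)\rangle_k=\mathbb E\{\delta h(\xi)\}\le\mathbb Eh(\xi).\tag{7}$$

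Now $\beta^{o\top}\Sigma\beta^o=\mathbb E\{\delta\,\mathrm{Var}(\xi\mid T,\delta)\}\le\zeta_2$. Also $-\beta^{o\top}\ddot\ell(\beta^o)\beta^o\le n^{-1}\sum_k\langle(x+\gamma)^2\rangle_k$, so (7) completes the proof of (i).

For (ii), let $g:=\lambda\|\beta^o\|_1$, which we may assume positive, and let $t:=\epsilon\min(g,1)/8$. For any constant $x_0$,
$$\ell(\beta^o)-\ell((1-t)\beta^o)=t\beta^{o\top}\dot\ell(\beta^o)+F,\qquad F:=\frac1n\sum_k\big\{\log\langle e^{-t(x-x_0)}\rangle_k+t\langle x-x_0\rangle_k\big\}\ge0.$$
Choose $x_0$ so that $\mathbb Ee^{-t(\xi-x_0)}=1$. Use $\log u\le u-1$, and apply (7) to $h(x)=e^{-t(x-x_0)}-1+t(x-x_0)$. This gives
$$\mathbb EF\le\sum_{r\ge2}\zeta_rt^r/r\le2t^2.$$
By Markov's inequality, $F\le tg/4$ with probability at least $1-\epsilon$. If also $\|\dot\ell(\beta^o)\|_\infty\le\lambda/2$, the penalised objective at $(1-t)\beta^o$ is at least $tg/4$ below its value at $\beta^o$. By concavity of $\ell$, its value at $\hat\beta$ is at most $3\lambda\|\hat\beta-\beta^o\|_1/2$ below that at $\beta^o$. Hence $\|\hat\beta-\beta^o\|_1\ge t\|\beta^o\|_1/6$. $\square$

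### 3.3 Proofs of Theorem 2, Corollary 3 and Theorem 4

The argument separates the scale of $\beta^o$ from the remaining directions. We identify the Gaussian term, expand the Lasso to second order and then solve the CLIME programme.

Assume (B1)–(B3), and let $C$ denote constants depending only on $K$ and $\rho$. With $s^2:=\beta^{o\top}\Gamma\beta^o$ and $g=\lambda\|\beta^o\|_1$, we have
$$s\to\infty,\qquad s=o(n^{1/4}),\qquad d\varepsilon_n^2=o(n^{-1/2}),\qquad g=O(d\varepsilon_n)=o(L^{-1/2}).$$
The vectors $W_i:=Z_i-\eta_i\Gamma\beta^o/s^2$ are centred Gaussian with covariance $\Gamma_\perp:=\Gamma-(\Gamma\beta^o)^{\otimes2}/s^2$. They are independent of $\mathcal H:=\sigma(\eta_i,\xi_i,U_i:i\le n)$. Let $\mathbf Z$ and $\mathbf W$ have rows $Z_i^\top$ and $W_i^\top$.

Every $u\in\mathbb R^p$ can be written uniquely as $\alpha\beta^o+v$ with $v^\top\Gamma\beta^o=0$. In this subsection and the Appendix, $v$ always satisfies this constraint, so $\mathbf Zv=\mathbf Wv$ and $\Gamma_\perp v=\Gamma v$. Define
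$$\|u\|_*:=|\alpha|+\|v\|+d^{-1/2}\|v\|_1,\qquad\mathcal B:=\{\alpha\beta^o+v:|\alpha-1|\le L^{-1/2},\ \|v\|_1\le d^{1/2}n^{-1/4}\}.$$
Then $\sup_{\beta\in\mathcal B}\|\beta-\beta^o\|_*\to0$.

Let $\hat\Lambda_i(\beta):=\sum_kw_{ki}(\beta)$ and $m_i(\beta):=\delta_i-\hat\Lambda_i(\beta)$. Let $H:=\sum_k\{\mathrm{diag}(w_k)-w_k^{\otimes2}\}$, where $w_k:=(w_{ki})_i$. Then $\dot\ell(\beta)=\mathbf Z^\top m(\beta)/n$ and $-\ddot\ell(\beta^o)=\mathbf Z^\top H\mathbf Z/n$. Finally, put $R_k(u,\beta):=Z_k^\top u-\langle\mathbf Zu\rangle_{k,\beta}$ and
$$X:=\beta^{o\top}\dot\ell(\beta^o),\quad J:=\beta^{o\top}\Sigma\beta^o,\quad\hat J:=-\beta^{o\top}\ddot\ell(\beta^o)\beta^o,\quad\tilde J:=\beta^{o\top}\hat{\mathcal V}(\beta^o)\beta^o.$$

#### 3.3.1 The dominant term

Write $\rho_n:=\mathbb P(\delta=1)$. Independence of $\mathbf W$ and $\mathcal H$ gives $\Sigma=\rho_n\Gamma_\perp+J(\Gamma\beta^o)^{\otimes2}/s^4$, so
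$$\Sigma^{-1}=\frac{\Gamma^{-1}}{\rho_n}+\Big(\frac1J-\frac1{\rho_ns^2}\Big)(\beta^o)^{\otimes2}.\tag{8}$$
By Lemma 8, $J\to\rho\zeta_2$, $n^{1/2}X\overset d\to\mathcal N(0,\rho\zeta_2)$ and $\|m\|^2/n\overset p\to\rho$. The variable $X$ is $\mathcal H$-measurable. Given $\mathcal H$, the variable $\omega^\top\mathbf W^\top m$ is centred Gaussian with variance $\{\omega_j-(\beta_j^o)^2/s^2\}\|m\|^2$. Hence
$$\Psi_j:=\frac{\beta_j^oX}{\rho\zeta_2}+\frac{\omega^\top\mathbf W^\top m}{n\rho}\quad\text{satisfies}\quad\frac{n^{1/2}\Psi_j}{\{(\Sigma^{-1})_{jj}\}^{1/2}}\overset d\to\mathcal N(0,1).\tag{9}$$

We need two expansions of the score, uniform over $\beta=\alpha\beta^o+v\in\mathcal B$ with $\|v\|_*=O(d^{1/2}\varepsilon_n)$:
$$\beta^{o\top}\dot\ell(\beta)=X-\hat J(\alpha-1)+\{\rho\zeta_3+o_p(1)\}(\alpha-1)^2+o_p(n^{-1/2}),\tag{10}$$
$$\big\|\mathbf W^\top\{m(\beta)-m\}/n+\hat\rho\,\Gamma v\big\|_\infty=O_p\{|\alpha-1|\varepsilon_n+(\alpha-1)^2\}+o_p(n^{-1/2}).\tag{11}$$
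Both follow from Taylor's theorem, with Lemma 9(e) for the linear terms and Lemma 9(b),(c) for the quadratic terms. In (10), the cross term $O_p(|\alpha-1|\|v\|_*)$ is absorbed because $\|v\|_*=o(n^{-1/4})$. In (11), we use that the $l$th column of $\mathbf W$ is $\mathbf Zu_l$, where $u_l:=e_l-\beta^o(\Gamma\beta^o)_l/s^2$ has $\|u_l\|_*\le C$.

#### 3.3.2 The initial estimator

**Proposition 6.** *Assume (B1)–(B3), and write $\hat\beta=\hat\alpha\beta^o+\hat v$.*

(i) *Whp, $\hat\beta\in\mathcal B$ and $\|\hat v\|_*\le Cd^{1/2}\lambda$. Also $\hat\alpha-1=O_p(g+n^{-1/2})$.*

(ii) *Assume (B4) as well. Whp, $\hat\beta$ equals the Lasso computed from the covariates in $S$ alone, and $\dot\ell_S(\hat\beta)=\lambda\mathbf 1$. For $j\in S$,*
$$\hat\beta_j-a=\Psi_j-ag/J+c_1d^2\lambda^2+o_p(g^2+n^{-1/2}).$$

*Proof.* (i) Let $\alpha\beta^o+v$ minimise the penalised objective over $\mathcal B$, and compare it with $\alpha\beta^o$. By Lemma 9(d), whp $v^\top\dot\ell(\alpha\beta^o)\le\lambda\|v\|_1/2$. So, for some $\beta\in\mathcal B$,
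$$0\le-v^\top\ddot\ell(\beta)v\le3\lambda\|v_S\|_1-\lambda\|v_{S^c}\|_1.$$
It follows that $\|v\|_1\le4d^{1/2}\|v\|$ and $\|v\|_*\le5\|v\|$. Since $d\varepsilon_n\to0$, Lemma 9(b),(e) give $-v^\top\ddot\ell(\beta)v\ge\{\rho/K-o_p(1)\}\|v\|^2$. Hence $\|v\|_*\le Cd^{1/2}\lambda$ whp, and $\|v\|_1=o_p(d^{1/2}n^{-1/4})$.

Next compare with $\beta^o+v$. By (10), $\beta^{o\top}\dot\ell(\beta^o+v)=O_p(n^{-1/2})$. By Lemma 9(b), $-\beta^{o\top}\ddot\ell(\beta)\beta^o=\rho\zeta_2+o_p(1)$ on $\mathcal B$. Thus
$$\{\rho\zeta_2/2-o_p(1)\}(\alpha-1)^2\le|\alpha-1|\{g+O_p(n^{-1/2})\},$$
so $\alpha-1=O_p(g+n^{-1/2})=o_p(L^{-1/2})$. Whp every minimiser over $\mathcal B$ is therefore interior. By convexity, these are exactly the global minimisers.

(ii) Now $g=ad\lambda\asymp d\varepsilon_n$ and $d\to\infty$. The proof of (i) also applies to the Lasso $\check\beta$ restricted to $S$. Its entries on $S$ are positive whp, so $\dot\ell_S(\check\beta)=\lambda\mathbf 1$. It is unique whp, because $-\ddot\ell_{SS}$ is positive definite on $\mathcal B$ by Lemma 9(b),(e).

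The columns of $\mathbf Z$ outside $S$ are independent of $m(\check\beta)$, and $\|m(\check\beta)\|\le Cn^{1/2}$ whp. Hence $\|\dot\ell_{S^c}(\check\beta)\|_\infty\le C\varepsilon_n<\lambda$ whp. The Karush–Kuhn–Tucker conditions then hold strictly off $S$, so $\hat\beta=\check\beta$. This is the primal–dual witness argument of Wainwright (2009).

We therefore have $\beta^{o\top}\dot\ell(\hat\beta)=g$. Solving (10), and using $\hat J=J+o_p(n^{-1/4})$ from Lemma 8(c), gives
$$\hat\alpha-1=\frac X{\rho\zeta_2}-\frac gJ+\frac{\zeta_3g^2}{\rho^2\zeta_2^3}+o_p(g^2+n^{-1/2}).$$
Also $u^\top\dot\ell(\hat\beta)=0$ for every unit vector $u$ supported on $S$ and orthogonal to $\beta^o$. Such vectors have $\|u\|_*\le2$ and $\|u\|_1\le d^{1/2}$, while $\|\hat\beta-\beta^o\|_*=O_p(g)$. Taylor's theorem and Lemma 9(b),(e) yield
$$\big\|(\hat\rho\,\hat v-\mathbf W^\top m/n)_S\big\|=O_p(d^{1/2}\varepsilon_ng+g^2)=O_p(g^2).$$
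The coordinates of this vector are exchangeable. Any exchangeable $z\in\mathbb R^d$ has $\mathbb E(z_j^2/\|z\|^2)\le1/d$, so the $j$th coordinate is $o_p(g^2)$. Substituting into $\hat\beta_j=a\hat\alpha+\hat v_j$ completes the proof. $\square$

#### 3.3.3 The estimator of the precision matrix

Write $\hat{\mathcal V}:=\hat{\mathcal V}(\hat\beta)$, and extend vectors indexed by $S$ by zeros.

**Proposition 7.** *Assume (B1)–(B4) and $\lambda_n\ge A_0\varepsilon_n$.*

(i) *If $j\in S$ and $d\lambda_n\to0$, then whp $\hat\Theta_j=(\hat{\mathcal V}_{SS})^{-1}(e_j-\lambda_n\mathbf 1)$, and this vector is positive on $S$. Moreover, $\hat\Theta_{jj}\overset p\to\nu^2$ and*
$$\lambda\|\hat\Theta_j\|_1=ag/J-c_2d^2\lambda\lambda_n+o_p(d^2\lambda\lambda_n+n^{-1/2}).$$

(ii) *If $j\notin S$ and $\lambda_n\to0$, then $\hat{\mathcal V}_{jj}\overset p\to\rho$ and whp $\hat\Theta_j=(1-\lambda_n)e_j/\hat{\mathcal V}_{jj}$.*

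*Proof.* We may replace $\hat\beta$ by $\check\beta$. Let the columns of $Q$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^S$, and put $B:=(\beta_S^o,Q)$, so that $\|Bu\|_*\le3\|u\|$. We claim that
$$B^\top\hat{\mathcal V}_{SS}B=\mathrm{diag}(\tilde J,\hat\rho I)+E,\qquad\|E\|_{\rm op}=O_p(g),\qquad E_{11}=o_p(g).\tag{12}$$

By Lemma 9(e), $-B^\top\ddot\ell_{SS}(\beta^o)B$ is within $O_p(d\varepsilon_n)$ of $\mathrm{diag}(\hat J,\hat\rho I)$ in operator norm. For each column $u$ of $B$, Jensen's inequality and (5) give $\mathbb E\sum_kR_k(u,\beta^o)^4\le Cn$. By (6), each entry of $B^\top\{\hat{\mathcal V}(\beta^o)+\ddot\ell(\beta^o)\}_{SS}B$ therefore has second moment $O(1/n)$, so this matrix has norm $O_p(dn^{-1/2})$. Moving from $\beta^o$ to $\hat\beta$ costs $O_p(g)$ by Lemma 9(b). This proves the bound on $\|E\|_{\rm op}$.

For $E_{11}$, move first from $\beta^o$ to $\hat\alpha\beta^o$. The derivative along this segment is $o_p(1)$, by Lemma 9(c) and (10). The remaining move to $\hat\beta$ costs $O_p(\|\hat v\|_*)=o_p(g)$. This proves (12).

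The inverse of the matrix in (12) is $\mathrm{diag}(1/\tilde J,I/\hat\rho)$ plus an error satisfying the same two bounds. Since $\lambda B^\top\mathbf 1=ge_1$,
$$z:=\lambda(\hat{\mathcal V}_{SS})^{-1}\mathbf 1=\{g/\tilde J+o_p(g^2)\}\beta_S^o+z',\qquad\mathbf 1^\top z'=0,\quad\|z'\|=O_p(g^2).\tag{13}$$
In case (i), we have $g\lambda_n/\lambda=ad\lambda_n\to0$, so likewise
$$\theta:=(\hat{\mathcal V}_{SS})^{-1}(e_j-\lambda_n\mathbf 1)=\Big\{\frac a{\rho\zeta_2}+o_p(1)\Big\}\beta_S^o+\frac{e_j}\rho+\theta',\qquad\|\theta'\|=o_p(1).$$
Thus $\theta_j\overset p\to\nu^2$. Whp, both $z$ and $\theta$ are positive on $S$, with $\|z\|_*\le Cg$ and $\|\theta\|_*\le C$.

We next bound coordinates outside $S$. Let $l\notin S$, and let $u$ be a function of the data other than the $l$th column of $\mathbf Z$. Evaluating all weights at $\hat\beta$ and writing $R_k:=R_k(u,\hat\beta)$, we have
$$(\hat{\mathcal V}u)_l=\frac1n\sum_iZ_{il}\Big(\delta_iR_i-\sum_kw_{ki}R_k\Big).$$
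By the Cauchy–Schwarz and Hölder inequalities and Lemma 9(a), whp
$$\sum_i\Big(\sum_kw_{ki}R_k\Big)^2\le\sum_{k,i}w_{ki}R_k^2\hat\Lambda_i\le\Big(\sum_k|R_k|^3\Big)^{2/3}\Big(\sum_i\hat\Lambda_i^4\Big)^{1/3}\le Cn\|u\|_*^2.$$
A conditional Gaussian tail bound now shows that whp, simultaneously for any $2p$ prescribed pairs $(u,l)$ of this kind,
$$|(\hat{\mathcal V}u)_l|\le C\varepsilon_n\|u\|_*.\tag{14}$$

(i) By (14), $\theta$ is feasible for CLIME. Also $(\hat{\mathcal V}z)_S=\lambda\mathbf 1$ and $\|(\hat{\mathcal V}z)_{S^c}\|_\infty\le C\varepsilon_ng<\lambda$. As $z$ is positive on $S$, every feasible $\vartheta$ satisfies
$$\lambda\|\vartheta\|_1\ge z^\top\hat{\mathcal V}\vartheta\ge z_j-\lambda_n\mathbf 1^\top z=\lambda\|\theta\|_1.$$
Equality forces $\vartheta_{S^c}=0$ and $(\hat{\mathcal V}\vartheta)_S=e_j-\lambda_n\mathbf 1$, so $\theta$ is the unique solution. By exchangeability, $z_j'=o_p(g^2)$. The formula for $\lambda\|\theta\|_1$ now follows from (13), Lemma 8(c) and $g^2=O(d^2\lambda\lambda_n)$.

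(ii) The three comparisons used to bound $\|E\|_{\rm op}$, applied to $e_j$, give $\hat{\mathcal V}_{jj}\overset p\to\rho$. Applying (14) to the pairs $(e_l,j)$ gives $\max_{l\ne j}|\hat{\mathcal V}_{lj}|\le C\varepsilon_n$ whp, so the stated vector is feasible. Every feasible $\vartheta$ satisfies
$$1-\lambda_n\le(\hat{\mathcal V}\vartheta)_j\le\hat{\mathcal V}_{jj}\|\vartheta\|_1,$$
and only the stated vector gives equality throughout. $\square$

#### 3.3.4 Completion of the proofs

*Proof of Theorem 2.* In case (i), whp $\hat b_j=\hat\beta_j+\lambda\|\hat\Theta_j\|_1$. The claim follows on adding the expansions in Propositions 6(ii) and 7(i) and using (9).

For (ii), define $\lambda_n'$ by $d\lambda_n':=\max(d^{-1/4},g^{1/2})$. Then $d\lambda_n'\to0$, $\lambda_n'/\lambda\to\infty$ and eventually $\lambda_n'\le\lambda_n$. Let $\hat\Theta_j'$ and $\hat b_j'$ be computed with $\lambda_n'$. Enlarging the feasible set cannot increase the minimal norm, and $\|\dot\ell(\hat\beta)\|_\infty\le\lambda$. By (i), whp
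$$\hat b_j\le\hat\beta_j+\lambda\|\hat\Theta_j'\|_1=\hat b_j'\le a-c_2d^{3/4}\lambda/2.$$
Since $|\hat\Theta_{jj}|\le\|\hat\Theta_j'\|_1=O_p(d)$, the interval has length $O_p\{(d/n)^{1/2}\}=o_p(d^{3/4}\lambda)$. It therefore misses $a$ whp.

For (iii), equation (8) and $\dot\ell_S(\hat\beta)=\lambda\mathbf 1$ give $e_j^\top\Sigma^{-1}\dot\ell(\hat\beta)=ag/J$. Now apply Proposition 6(ii).

For (iv), whp $\hat b_j=(1-\lambda_n)\dot\ell_j(\check\beta)/\hat{\mathcal V}_{jj}$, and $\hat\Theta_{jj}\overset p\to1/\rho$. Given the data outside the $j$th column, $n^{1/2}\dot\ell_j(\check\beta)$ is centred Gaussian with variance $\|m(\check\beta)\|^2/n$. This tends to $\rho$ by Lemmas 8(e) and 9(a). $\square$

*Proof of Corollary 3.* Let $\tau_n:=n^{1/2}d^2\lambda\lambda_n$. It suffices to consider subsequences along which $\tau_n$, $d\lambda_n$ and $\lambda/\lambda_n$ have limits in $[0,\infty]$. If $\lim d\lambda_n>0$, then $\tau_n\to\infty$ and the coverage tends to zero. Otherwise the studentised error is
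$$\{1+o_p(1)\}G_n+\tau_n\{c_1\lambda/\lambda_n-c_2+o_p(1)\}/\nu.$$
Thus (2) is valid if $\tau_n\to0$. It is invalid if $\lim\tau_n>0$ and $\lim\lambda/\lambda_n\ne c_2/c_1$, and its coverage then tends to zero if $\tau_n\to\infty$.

By (8), $M\asymp d$ and $r_{\max}=d$ for large $n$. Under (3), $\lambda/\lambda_n\to0$ and $\tau_n$ has the order of the left side of (4), which proves (i). Part (ii) follows because $\tau_n\ge A_0^2d^2L/n^{1/2}$, with matching order when $\lambda_n=O(\varepsilon_n)$, and because $c_2/c_1$ is proportional to $1/a$. Part (iii) follows from Theorem 2(iii). $\square$

*Proof of Theorem 4.* Parametrise the line through $\hat\beta$ as $\alpha(\beta^o+\hat v/\hat\alpha)$. By Proposition 6(i), (10), (11) and Lemma 9(d), the derivative of $\ell$ along it is $X-\hat J(\alpha-1)+o_p(n^{-1/2})$, uniformly over $|\alpha-1|\le n^{-1/3}$. Concavity then gives $\tilde\beta=\tilde\alpha\beta^o+\tilde v$, where
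$$\tilde\alpha-1=X/(\rho\zeta_2)+o_p(n^{-1/2}),\qquad\|\tilde v\|_*=O_p(d^{1/2}\varepsilon_n).$$
In particular, $\beta^{o\top}\dot\ell(\tilde\beta)=o_p(n^{-1/2})$. Since $\dot\ell(\beta)=\Gamma\beta^o\beta^{o\top}\dot\ell(\beta)/s^2+\mathbf W^\top m(\beta)/n$, equation (11) yields
$$\|\dot\ell(\tilde\beta)-\mathbf W^\top m/n+\hat\rho\,\Gamma\tilde v\|_\infty=o_p(n^{-1/2}).$$
The assumptions on $\hat\omega$ imply that $\|\hat\omega\|_1=O_p(1)$. They also make both $(\hat\omega-\omega)^\top\mathbf W^\top m/n$ and $(\hat\omega-\omega)^\top\Gamma\tilde v$ of order $o_p(n^{-1/2})$. As $\omega^\top\Gamma\tilde v=\tilde v_j$, we obtain $\tilde b_j-\beta_j^o=\Psi_j+o_p(n^{-1/2})$. The conclusions follow from (8) and (9). $\square$

### 3.4 Proof of Theorem 5

We hide many small coefficients, which together act as a log-normal frailty. Put $b:=a/(\zeta_2-1)$ and $I_*:=1+ab$. For $\theta\ge0$, let $\sigma^2:=b\theta$, and consider the models
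$$\beta^o=(1+b\theta)\beta^*+\theta e_1+v,\qquad\Lambda_0(t)=e^{b(\gamma-1/2)\theta}\,t^{1+b\theta}.$$
Here $v$ has $r:=\min(\lfloor d/2\rfloor,\lfloor n^{1/2}\rfloor)$ entries equal to $\sigma r^{-1/2}$, placed uniformly at random outside the support of $\beta^*$, and its other entries are zero. Then $\beta_1^o=a+I_*\theta$. For fixed $h\ge0$ and $\theta=hn^{-1/2}$, these models belong to $\mathcal P_n$ when $n$ is large.

Let $D:=\log T+\beta^{*\top}Z$ and $D_\theta:=(1+b\theta)D+\theta Z_1+b(\gamma-1/2)\theta$. Given $v$ and $Z$, the density of $D$ is $(1+b\theta)f(D_\theta+v^\top Z)$. Let $Q_\theta$ be the law under which this conditional density is instead
$$q_\theta:=(1+b\theta)f_\sigma(D_\theta),\qquad f_\sigma(x):=\mathbb Ef(x+\sigma G),\qquad G\sim\mathcal N(0,1).$$

*Step 1: for $\theta=hn^{-1/2}$, the mixture over $v$ of the $n$-sample laws is within $o(1)$ of $Q_\theta^n$ in total variation.* Let $\mathcal L$ be the likelihood ratio, and let $\mathcal A$ be the event that $\sigma(1+e^{D_\theta})\le1$ for all subjects. Under both laws $D_\theta$ has density $f_\sigma$. By Markov's inequality, $\mathcal A^c$ has probability $O(n\sigma^5)=o(1)$.

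Suppose that $\sigma(1+e^x)\le1$. Jensen's inequality gives
$$f_\sigma(x)\ge f(x)\exp\{-e^x(e^{\sigma^2/2}-1)\}\ge f(x)/e.$$
Concavity of $\log f$ gives $|f'(x+\sigma G)|\le f(x)(1+e^x)e^{2|G|}$. By the Gaussian Poincaré inequality,
$$\mathrm{Var}\,f(x+\sigma G)\le C\sigma^2f(x)^2(1+e^x)^2.$$

Let $v'$ be an independent copy of $v$, and let $N$ be the size of the overlap of their supports. Given $v$ and $v'$, the variables $v^\top Z$ and $v'^\top Z$ have correlation $N/r$. A Hermite expansion bounds the covariance of $f(x+v^\top Z)$ and $f(x+v'^\top Z)$ by $N/r$ times the variance above. Dividing by $f_\sigma(x)$ and integrating, we obtain
$$\mathbb E_{Q_\theta^n}(\mathcal L^21_{\mathcal A})\le\mathbb E(1+C\sigma^2N/r)^n\le\mathbb Ee^{Cn\sigma^2N/r}\le\exp\Big(\frac{2r^2}pe^{Cn\sigma^2/r}\Big).$$
The last step bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963). The right side tends to one, since $n\sigma^2/r=o(\log p)$ and $r^2/p\le p^{-c/(1+c)}$. As $\mathbb E_{Q_\theta^n}(\mathcal L1_{\mathcal A})\to1$, the claim follows.

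*Step 2: the information in $Q_\theta$ at zero is $I_*$.* Under $Q_\theta$, write $D_\theta=\xi-\sigma G$, where $\xi$, $G$ and $Z$ are independent. By the heat equation, $\partial_\theta\log q_\theta=\mathbb E(S_\theta\mid D,Z_1)$, where
$$S_\theta:=\frac b{1+b\theta}+\{bD+Z_1+b(\gamma-\tfrac12)\}(1-e^\xi)+\frac b2(1-3e^\xi+e^{2\xi}).$$
Direct calculation shows that $S_0=\psi(e^\xi)-\int_0^{e^\xi}\psi$, with $\psi(u):=Z_1+b(\log u+\gamma-u+1)$. Since $e^\xi$ is standard exponential, the martingale isometry gives
$$\mathbb ES_0^2=\mathbb E\psi(e^\xi)^2=1+b^2\,\mathrm{Var}(\xi-e^\xi)=1+b^2(\zeta_2-1)=I_*.$$
Also $\mathbb ES_\theta^2\to I_*$ as $\theta\downarrow0$. By the Cauchy–Schwarz and Jensen inequalities,
$$\theta^{-2}\int(q_\theta^{1/2}-q_0^{1/2})^2\le\frac1{4\theta}\int_0^\theta\mathbb ES_u^2\,du\to I_*/4.$$
The quotient $(q_\theta^{1/2}-q_0^{1/2})/\theta$ converges pointwise to $S_0q_0^{1/2}/2$, whose squared norm is $I_*/4$. It therefore converges in $L^2$. By van der Vaart (1998, Lemma 25.14), under $Q_0^n$,
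$$\log\frac{dQ^n_{h/\sqrt n}}{dQ_0^n}=h\Delta_n-\frac{h^2I_*}2+o_p(1),\qquad\Delta_n\overset d\to\mathcal N(0,I_*).\tag{15}$$
These laws are thus contiguous to $Q_0^n$, and their likelihood ratios are uniformly integrable.

*Step 3: the length bound.* Fix $w'>w$ and an integer $i_0$, and let $h_i:=2iw'/I_*$ for $0\le i\le i_0$. The corresponding values of $\beta_1^o$ are $2w'n^{-1/2}$ apart. Consider the event that $\mathcal I_n$ contains the $i$th value and has length at most $2wn^{-1/2}$. These events are disjoint. By Step 1 and contiguity, the $i$th has probability at least $1-q-o(1)$ under $Q^n_{h_i/\sqrt n}$. With $\phi$ and $\Phi$ the standard normal density and distribution function, (15) gives
$$(i_0+1)(1-q)\le\lim_n\int\max_idQ^n_{h_i/\sqrt n}=\int\max_i\phi(x-h_iI_*^{1/2})\,dx=1+i_0\{2\Phi(w'/I_*^{1/2})-1\}.$$
Letting $i_0\to\infty$ and $w'\downarrow w$ yields $w\ge z_{q/2}I_*^{1/2}$. $\square$

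## 4 Comparison with numerical experiments

We have run no new simulations. Those of YBS use $d\le6$ and cross-validated tuning, which our theorems do not cover, so the following comparisons are only indicative.

In Table 2 of YBS, the maximum partial likelihood intervals for unit coefficients are about 1.25 times as wide as those for zero coefficients. The limiting ratio given by (8) is $(1+6/\pi^2)^{1/2}\approx1.27$.

In setting (10) of their Table 4, the signal variables have bias $-0.078$ and coverage $0.415$. The noise variables have bias $0.000$ and coverage $0.976$. A negative bias confined to the signal variables is the pattern of Theorem 2 when the CLIME term dominates. YBS suggest reducing $\lambda_n$, and Theorem 2(i) shows that this reduces the negative term. It does not affect the term $c_1d^2\lambda^2$, which comes from the curvature of the score along $\beta^o$.

## Appendix

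We assume (B1) and (B2) throughout. The first lemma shows that, at a typical failure time, the weighted moments of $x$ over the risk set approach those of $\xi$. This replaces the usual assumption of bounded relative risks.

**Lemma 8.**

(a) $\mathbb E\sum_{k,i}w_{ki}^2=o(n^{1/2})$.

(b) $\mathbb E\,n^{-1}\sum_k|\langle x^r\rangle_k-\mathbb E\xi^r|^3\to0$ *for $r=1,2,3$.*

(c) $J\to\rho\zeta_2$, *and both $\hat J$ and $\tilde J$ equal $J+o_p(n^{-1/4})$.*

(d) $n^{1/2}X\overset d\to\mathcal N(0,\rho\zeta_2)$.

(e) *Every moment of $\hat\Lambda_1$ is $O(1)$, $n^{-1}\sum_i\hat\Lambda_i^4\le25$ whp, and $\|m\|^2/n\overset p\to\rho$.*

*Proof.* We use the time scale $y=\log\Lambda_0(t)$, on which subject $i$ has intensity $Y_ie^{\eta_i+y}$.

(a) Let $\xi^*:=\max_i\xi_i$ and $\eta^*:=\max_i|\eta_i|$. A subject at risk has $\eta_i+y\le\xi_i$. By (5), the expectation in (a) is at most
$$\mathbb E\int\max_iY_ie^{\eta_i+y}\,dy\le\mathbb E\int_{-\infty}^{\xi^*+\eta^*}\min(e^{\xi^*},e^{\eta^*+y})\,dy=\mathbb Ee^{\xi^*}\,\mathbb E(1+2\eta^*)=O(s\log^{3/2}n).$$

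(b) Let $\tilde y:=\xi-\eta$ and $\mu_r(y):=\mathbb E(\xi^r\mid\tilde y=y)$. The pair $(\xi,\tilde y)$ has density $f(x)\phi_s(x-y)$, where $\phi_s$ is the $\mathcal N(0,s^2)$ density. Since $\int|\phi_s(x-y)-\phi_s(y)|\,dy\le|x|/s$,
$$\mathbb E|\mu_r(\tilde y)-\mathbb E\xi^r|=\int\Big|\int(x^r-\mathbb E\xi^r)f(x)\{\phi_s(x-y)-\phi_s(y)\}\,dx\Big|\,dy=O(1/s).\tag{16}$$
Next, by (5),
$$\mathbb E\,\frac1n\sum_k|\langle x^r\rangle_k-\mu_r(y_k)|=\int\mathbb E\Big|\frac1n\sum_iY_ie^{\eta_i+y}\{(\eta_i+y)^r-\mu_r(y)\}\Big|\,dy.\tag{17}$$
By independent censoring, the summands on the right are independent and centred, with variance at most
$$V(y):=\int e^x\{x^r-\mu_r(y)\}^2f(x)\phi_s(x-y)\,dx.$$
Moreover,
$$\int(1+y^2/s^2)V(y)\,dy=\mathbb E\big[(1+\tilde y^2/s^2)e^\xi\{\xi^r-\mu_r(\tilde y)\}^2\big]=O(1).$$
The Cauchy–Schwarz inequality gives $\int V^{1/2}=O(s^{1/2})$, so (17) is $O\{(s/n)^{1/2}\}$. By Jensen's inequality and (7), all higher moments of the differences in (16) and (17) are bounded. Interpolation proves (b). Hölder's inequality between the first and fifth moments also gives
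$$\mathbb E\,\frac1n\sum_k\{\langle x\rangle_k-\mu_1(y_k)\}^2=O\{(s/n)^{3/8}\}=o(n^{-1/4}).\tag{18}$$

(c) Given $\tilde y$, the variables $\delta$ and $\xi$ are independent. Hence $J=\mathbb E[\delta\{\mu_2(\tilde y)-\mu_1(\tilde y)^2\}]\to\rho\zeta_2$, by (16) and the moment bounds. By (18) and then (6),
$$\hat J=\frac1n\sum_k\big\langle\{x-\mu_1(y_k)\}^2\big\rangle_k+o_p(n^{-1/4})=\frac1n\sum_k\{\xi_k-\mu_1(y_k)\}^2+o_p(n^{-1/4}).$$
The last average has independent terms with mean $J$ and bounded variance. Finally, $\tilde J-\hat J=O_p(n^{-1/2})$ by (6) and (7).

(d) By (18) and the martingale isometry,
$$n^{1/2}X=n^{-1/2}\sum_i\int\{\eta_i+y-\mu_1(y)\}\,dM_i+o_p(1).$$
The summands are independent and centred, with variance $J$. Their quadratic variations are $\delta_i\{\xi_i-\mu_1(\tilde y_i)\}^2$, so Burkholder's inequality bounds their fourth moments. Lyapunov's theorem applies.

(e) Let $\Lambda_i:=e^{\eta_i}\Lambda_0(T_i)\le e^{\xi_i}$. Then $\hat\Lambda_i-\Lambda_i$ is the terminal value of a martingale with quadratic variation $\sum_kw_{ki}^2\le\hat\Lambda_i\le n$. For $r\ge2$, Burkholder's inequality gives
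$$\|\hat\Lambda_i\|_{L^r}\le\|e^\xi\|_{L^r}+C_r\|\hat\Lambda_i\|_{L^r}^{1/2},$$
which bounds the moments. By (a), $\mathbb E(\hat\Lambda_1-\Lambda_1)^2\to0$, and interpolation extends this to the fourth moment. The remaining claims follow from the law of large numbers, since $\mathbb Ee^{4\xi}=24$ and $\mathbb E(\delta_1-\Lambda_1)^2=\rho_n$. $\square$

The second lemma controls the partial likelihood throughout $\mathcal B$.

**Lemma 9.** *The following hold uniformly over $\beta\in\mathcal B$ and $u,u',u''\in\mathbb R^p$.*

(a) *Whp, $n^{-1}\sum_i\hat\Lambda_i(\beta)^4\le C$ and $n^{-1}\sum_k|R_k(u,\beta)|^3\le C\|u\|_*^3$. Also $\|m(\beta)-m\|=o_p(n^{1/2})$.*

(b) *Whp, both $\ell'''(\beta)[u,u',u'']$ and the derivative of $u^\top\hat{\mathcal V}(\beta)u'$ in direction $u''$ are at most $C\|u\|_*\|u'\|_*\|u''\|_*$ in absolute value.*

(c) *We have $\ell'''(\beta)[\beta^o,\beta^o,\beta^o]=2\rho\zeta_3+o_p(1)$. The derivative of $\beta^{o\top}\hat{\mathcal V}(\beta)\beta^o$ in direction $\beta^o$ is $-2\zeta_2\beta^{o\top}\dot\ell(\beta)+o_p(1)$.*

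(d) *Whp, $\sup_{|\alpha-1|\le L^{-1/2}}\|\mathbf W^\top m(\alpha\beta^o)/n\|_\infty\le C\varepsilon_n$.*

(e) *Both $\|\mathbf W^\top H\eta/n\|_\infty$ and $\|\mathbf W^\top H\mathbf W/n-\hat\rho\,\Gamma_\perp\|_\infty$ are $O_p(\varepsilon_n)$, where $\eta:=(\eta_i)_i$.*

*Proof.* We have $w_{ki}(\alpha\beta^o)=w_{ki}e^{(\alpha-1)x_{ki}}/\langle e^{(\alpha-1)x}\rangle_k$. Its logarithmic derivative in $\alpha$ is $x_{ki}-\langle x\rangle_{k,\alpha\beta^o}$. For $|\alpha-1|\le1/128$, Jensen's inequality therefore gives
$$w_{ki}(\alpha\beta^o)+|\partial_\alpha w_{ki}(\alpha\beta^o)|\le Cw_{ki}h_{ki},\qquad h_{ki}:=e^{|x_{ki}|/32}\langle e^{|x|/32}\rangle_k.\tag{19}$$
Since $\langle h^8\rangle_k\le\langle e^{|x|/2}\rangle_k$, equation (7) gives $\sum_k\langle h^8\rangle_k=O_p(n)$. Put $A_i:=\sum_kw_{ki}h_{ki}$. Hölder's inequality yields $A_i^4\le\hat\Lambda_i^7+\sum_kw_{ki}h_{ki}^8$, so $\sum_iA_i^4=O_p(n)$.

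Whp $\|\mathbf W\|_\infty\le CL^{1/2}$, and then $\|\mathbf Wv\|_\infty\le C(dL)^{1/2}n^{-1/4}\to0$ on $\mathcal B$. Adding $v$ to $\alpha\beta^o$ thus multiplies every weight by $1+o(1)$. With (19), this shows that whp, uniformly over $\beta\in\mathcal B$, $k$ and $i$,
$$|w_{ki}(\beta)-w_{ki}|\le o(1)\,w_{ki}h_{ki}.\tag{20}$$

(a) By (20), $|\hat\Lambda_i(\beta)-\hat\Lambda_i|\le o(1)A_i$. Together with Lemma 8(e), this gives the first and last claims. Also, by (20) and (6), whp
$$\frac1n\sum_k\langle|x|^3\rangle_{k,\beta}=\frac1n\sum_k|\xi_k|^3+o_p(1)\le C.$$

For a standard Gaussian matrix $\mathbf G$, Chevet's inequality (Vershynin, 2018, Section 8.7) bounds $\mathbb E\sup_{z\in T_1,v\in T_2}z^\top\mathbf Gv$ by a constant times $w(T_1)\mathrm{rad}(T_2)+w(T_2)\mathrm{rad}(T_1)$. Here $w$ is Gaussian width and $\mathrm{rad}$ is Euclidean radius. Taking $T_1$ to be the unit $\ell_{4/3}$ ball gives
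$$\mathbb E\sup_{\|v\|_*\le1}\|\mathbf Wv\|_4\le C\{n^{1/4}+(dL)^{1/2}\}\le Cn^{1/4}.$$
By Gaussian concentration, such a bound also holds whp. Hence, by Hölder's inequality,
$$\frac1n\sum_k\langle|\mathbf Wv|^3\rangle_{k,\beta}=\frac1n\sum_i\hat\Lambda_i(\beta)|W_i^\top v|^3\le C\|v\|_*^3.$$
For $u=\alpha\beta^o+v$, the vectors $\mathbf Zu$ and $\alpha x+\mathbf Wv$ differ by a constant on each risk set. Consequently, whp,
$$\frac1n\sum_k\Big\{\big\langle|\mathbf Zu-\langle\mathbf Zu\rangle_{k,\beta}|^3\big\rangle_{k,\beta}+|R_k(u,\beta)|^3\Big\}\le C\|u\|_*^3.\tag{21}$$

(b) The quantity $-n\ell'''(\beta)[u,u',u'']$ is the sum over $k$ of the weighted third mixed central moments of $\mathbf Zu$, $\mathbf Zu'$ and $\mathbf Zu''$. The derivative of $R_k(u,\beta)$ in direction $u''$ is minus the weighted covariance of $\mathbf Zu$ and $\mathbf Zu''$. Both bounds follow from (21) and Hölder's inequality.

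(c) By (20) and Lemma 8(b), $n^{-1}\sum_k\sup_{\beta\in\mathcal B}|\langle x^r\rangle_{k,\beta}-\mathbb E\xi^r|^3=o_p(1)$ for $r=1,2,3$. Averaged over $k$, the weighted third central moment of $x$ therefore converges to $-2\zeta_3$ in $L^1$, which proves the first claim. Likewise, the weighted variance $V_k$ of $x$ converges to $\zeta_2$ in $L^{3/2}$. The derivative in the second claim is $-2n^{-1}\sum_kV_kR_k(\beta^o,\beta)$. By (21), replacing $V_k$ by $\zeta_2$ changes it by $o_p(1)$.

(d) The vectors $m(\alpha\beta^o)$ are $\mathcal H$-measurable. A conditional Gaussian tail bound and Lemma 8(e) give the claim at $\alpha=1$. By (19), $\|\partial_\alpha m(\alpha\beta^o)\|\le C\|A\|=O_p(n^{1/2})$, so
$$\mathbb E\Big\{\int_{|\alpha-1|\le L^{-1/2}}\|\mathbf W^\top\partial_\alpha m(\alpha\beta^o)/n\|_\infty\,d\alpha\Bigm|\mathcal H\Big\}=O_p(L^{-1/2}\varepsilon_n).$$
This extends the bound to the whole interval.

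(e) The vector $H\eta=-\partial_\alpha m(\alpha\beta^o)|_{\alpha=1}$ is $\mathcal H$-measurable with norm $O_p(n^{1/2})$, which gives the first bound. Next, $0\preceq H\preceq\mathrm{diag}(\hat\Lambda)$. Lemma 8 therefore gives $\|H\|_{\rm F}=O_p(n^{1/2})$, $\|H\|_{\rm op}=O_p(n^{1/4})$ and $\mathrm{tr}\,H=n\hat\rho+o_p(n^{1/2})$. Conditionally on $\mathcal H$, the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), polarisation and a union bound give
$$\|\mathbf W^\top H\mathbf W-(\mathrm{tr}\,H)\Gamma_\perp\|_\infty=O_p(L^{1/2}\|H\|_{\rm F}+L\|H\|_{\rm op})=O_p(n\varepsilon_n),$$
because $L=o(n^{1/2})$. $\square$
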